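\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ow}{\overline{w}}
\newcommand{\ox}{\overline{x}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\tL}{\widetilde L}
\newcommand{\tR}{\widetilde R}
\newcommand{\Nval}{N_{\mathrm{val}}}
\newcommand{\Nit}{N_{\mathrm{it}}}
\newcommand{\Ncon}{N_{\mathrm{it}}^{\mathrm{conf}}}

\newtheorem{condition}[theorem]{Condition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}{Example}

\title{When Can the Stochastic Proximal Gradient Algorithm Be Accelerated?}
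\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the oracle complexity of convex composite optimization when the variance of the stochastic gradient of the smooth term $L$ is bounded by $\sigma^2+\rho\|\nabla L\|^2$. Without a nonsmooth term, this noise is known to be compatible with Nesterov acceleration. We prove that a single linear constraint changes the answer. For convex problems with $\rho>0$, no method has a rate better than $1/n$, even if $\sigma=0$ and $\nabla L$ vanishes at the solution. For strongly convex problems with $\rho\geq1$, the iterates of the plain stochastic proximal gradient algorithm are optimal among all methods that sample gradients at affine combinations of feasible points. Acceleration is nevertheless possible in this case. We give an algorithm that samples outside the feasible set, uses one gradient and one proximal step per iteration, and improves the best known dependence on the condition number from $\rho\kappa$ to $\rho\sqrt\kappa$ for its non averaged iterates. It matches our lower bounds both for the iterates and for the objective values.
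\end{abstract}

\section{Introduction}

Proximal gradient algorithms minimize the sum of a smooth convex function $L$ and a possibly nonsmooth convex function $R$, such as a sparsity inducing penalty or the indicator function of a constraint. With exact gradients, $R$ does not affect the rate of convergence: the accelerated rates of smooth minimization remain valid for every $R$ with a computable proximity operator. The same is true for stochastic gradients of uniformly bounded variance \cite{Lan12,GhaLan,Hu}.

In many applications, however, the variance grows with the gradient. A classical model for this situation \cite{Pol87,BerTsi00} is
\begin{equation}\label{e:noise}
\E\big[\|\G(x,\xi)-\nabla L(x)\|^2\big]\leq\sigma^2+\rho\|\nabla L(x)\|^2 .
\end{equation}
Rosasco, Villa, and V\~u \cite{RVV} analyzed the stochastic proximal gradient (SPG) algorithm under \eqref{e:noise}. They proved an $O(1/n)$ bound for its iterates in the strongly convex case, without averaging, which is important when sparse solutions are sought. One of their main questions was whether anything can be gained by acceleration. Their bound suggested a negative answer, since it has the optimal order in $n$. The order in $n$ does not settle the matter, because the benefit of acceleration lies in the dependence on the conditioning of the problem.

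In this paper we answer the question by computing the number of stochastic gradients needed to reach a given accuracy under \eqref{e:noise}, as a function of all the parameters.

\subsection{Contribution and Previous Work}

Let $\beta$ and $\mu$ be the smoothness and strong convexity constants of $L$, and let $\kappa=\beta/\mu$. Let $D$ bound the initial distance to a solution $\ow$, and let $\sigma_*^2$ bound the right hand side of \eqref{e:noise} at $\ow$.

When $R=0$, acceleration is possible under \eqref{e:noise}. For $\sigma=0$ the assumption is called the strong growth condition, and Vaswani, Bach, and Schmidt \cite{VBS} obtained the complexities $(1+\rho)\sqrt{\beta D^2/\varepsilon}$ and $(1+\rho)\sqrt\kappa\log(1/\varepsilon)$; see also \cite{GSW}. The known extensions to constrained or composite problems, such as \cite{Valls,BolGup}, replace \eqref{e:noise} by other hypotheses, adapted to the projected or proximal step. Under \eqref{e:noise} itself, the best bounds we know of follow from the work of Ilandarideva, Juditsky, Lan, and Li \cite{IJLL} on constrained problems with state dependent noise. They are
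\begin{equation}\label{e:known}
\sqrt{\frac{\beta D^2}{\varepsilon}}+\frac{\rho\beta D^2}{\varepsilon}+\frac{\sigma_*^2D^2}{\varepsilon^2}
\qquad\text{and}\qquad
(\sqrt\kappa+\rho\kappa)\log\frac1\varepsilon+\frac{\sigma_*^2}{\mu\varepsilon}
\end{equation}
in the convex and in the strongly convex case. For $\rho\geq1$ neither is accelerated. These bounds are optimal for the weaker noise assumption of \cite{IJLL}, by results of Woodworth and Srebro \cite{WooSre21}. Those lower bounds already hold for $R=0$, so their hard instances cannot be used under \eqref{e:noise}. It was therefore not known whether the gap between \cite{VBS} and \eqref{e:known} is due to the analysis, to the algorithms, or to the problem. We prove the following.
\begin{enumerate}[1)]
\item For convex problems the gap is due to the problem. The first bound in \eqref{e:known} is optimal for all randomized methods, already when $R$ is the indicator function of a hyperplane.
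\item For strongly convex problems, and for the distance to the solution, the gap is due to the algorithms. The usual proximal gradient methods, accelerated or not, sample gradients in the affine hull of $\dom R$. Every such method needs of the order of $\rho\kappa\log(1/\varepsilon)$ gradients. We give a method that leaves this affine hull, and whose last iterate has the optimal complexity $(1+\rho)\sqrt\kappa\log(1/\varepsilon)+\sigma_*^2/(\mu\varepsilon)$.
\item For objective values in the strongly convex case, the optimal complexity contains a third term, the geometric mean of $\rho\kappa$ and $\sigma_*^2/(\mu\varepsilon)$. The same method attains it.
\end{enumerate}

Several ingredients come from earlier work. For $\rho=0$ our method is the accelerated scheme of \cite{AusTeb,Lan12,GasNes}. Using a gradient step to compensate an error of order $\|\nabla L\|^2$ is the idea behind \cite{Nes12,AllOre,VBS}. What is new is that this step is \emph{not} followed by a proximal step, and that the resulting bias is no larger than the statistical error. The use of constant and then decreasing step-sizes follows \cite{Stich}. One of our three lower bounds combines the chain function of \cite{NemYud,Nes04}, the flattening of \cite{WooSre16}, and the random masking of \cite{Arj}. The other two, which describe the effect of the nonsmooth term, rest on different constructions.

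The paper is organized as follows. Section \ref{s:set} presents the problem, the algorithm, and the notion of complexity. The main results are stated and discussed in Section \ref{s:main} and proved in Section \ref{s:proofs}. Two auxiliary lemmas are proved in Appendix \ref{s:app}.

\paragraph{\bf Notation and basic definitions}
$\HH$ is a real separable Hilbert space, $\NN^*=\{1,2,\ldots\}$, and $t_+=\max\{t,0\}$. We write $\Gamma_0(\HH)$ for the proper lower semicontinuous convex functions on $\HH$. For $f\in\Gamma_0(\HH)$, $\prox_f(w)$ is the minimizer of $f+\frac12\|\cdot-w\|^2$. The indicator function of a set $C$ is $\iota_C$. The notation $a\lesssim b$ means that $a\leq Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Problem setting and examples}\label{s:set}

\subsection{Problem}

\begin{problem}\label{prob}
Let $\beta>0$ and $\mu,\nu\geq0$. Let $L\colon\HH\to\RR$ be $\mu$-strongly convex with $\beta$-Lipschitz continuous gradient, and let $R\in\Gamma_0(\HH)$ be $\nu$-strongly convex. The problem is to
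\[
\underset{w\in\HH}{\text{minimize}}\;\; T(w)=L(w)+R(w).
\]
We assume that a solution $\ow$ exists, and we set $m=\mu+\nu$.
\end{problem}

The function $L$ is accessed through an oracle, that is, a measurable map $\G$ together with the law of a random variable $\xi$. The $n$-th call, made at a point $x_n\in\HH$, returns $\G_n=\G(x_n,\xi_n)$, where $(\xi_n)_{n\in\NN^*}$ are independent copies of $\xi$.

\begin{condition}
Let $\sigma,\rho,g\geq0$ and $D>0$, and set $\sigma_*^2=\sigma^2+\rho g^2$.
\begin{enumerate}
\item[(A1)] For every $x\in\HH$, $\E[\G(x,\xi)]=\nabla L(x)$.
\item[(A2)] For every $x\in\HH$, inequality \eqref{e:noise} holds.
\item[(A3)] The starting point $w_1\in\dom R$ satisfies $\|w_1-\ow\|\leq D$, and $\|\nabla L(\ow)\|\leq g$.
\end{enumerate}
\end{condition}

Conditions (A1) and (A2) are those of \cite{RVV}, where $\rho$ is written $\sigma^2\alpha_n$. The SPG algorithm, without relaxation, is
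\begin{equation}\label{e:spg}
w_{n+1}=\prox_{\gamma_nR}\big(w_n-\gamma_n\G(w_n,\xi_n)\big).
\end{equation}
We propose the following accelerated version.

\begin{algo}[ASPG]\label{a:main}
Let $(\gamma_n)_{n\in\NN^*}$ be strictly positive. Set $A_0=0$ and
\[
a_n=\gamma_n(1+mA_{n-1}),\qquad A_n=A_{n-1}+a_n,\qquad \lambda_n=a_n/A_n .
\]
Set $y_1=v_1=w_1$ and
\begin{equation}\label{e:alg}
(\forall n\in\NN^*)\quad
\left\lfloor
\begin{array}{l}
x_n=(1-\lambda_n)y_n+\lambda_nw_n,\qquad \G_n=\G(x_n,\xi_n)\\[1mm]
w_{n+1}=\prox_{\frac{\gamma_n}{1+\mu\gamma_n}R}\Big(\dfrac{w_n+\mu\gamma_nx_n-\gamma_n\G_n}{1+\mu\gamma_n}\Big)\\[3mm]
y_{n+1}=(1-\lambda_n)y_n+\lambda_n\big(w_{n+1}-4\rho\gamma_n\G_n\big)\\[1mm]
v_{n+1}=(1-\lambda_n)v_n+\lambda_nw_{n+1}.
\end{array}\right.
\end{equation}
\end{algo}

The distinctive feature of ASPG is the term $-4\rho\gamma_n\G_n$, which moves $y_n$ and $x_n$ out of $\dom R$. The iterates $w_n$ are outputs of the proximity operator, as in SPG. Their average $v_n$ is needed only for objective values. The step-sizes are subject to the following condition, where $B=16(1+\rho)^2\beta$.
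\begin{enumerate}
\item[(A4)] The sequence $(\gamma_n/n)_{n\in\NN^*}$ is nonincreasing, $\gamma_1\leq1/(4B)$, and $2mB\gamma_n^2\leq1$ for every $n\in\NN^*$.
\end{enumerate}
Thus the step-sizes may grow to the order of $1/((1+\rho)\sqrt{\beta m})$, whereas the analysis of SPG requires $\gamma_n\lesssim1/((1+\rho)\beta)$.

\subsection{Oracle complexity}

Fix $\beta,\mu,\sigma,\rho,g,D$. Let $\PP$ be the class of all instances $(L,R,\G)$ of Problem \ref{prob} that satisfy (A1)--(A3), with $\HH=\ell^2$, $\nu=0$, and $w_1=0$.

A \emph{method with budget $N\in\NN^*$} knows these parameters and knows $R$ completely. It calls the oracle at points $x_1,\ldots,x_N$ and returns a point $\hat x=x_{N+1}$. Each $x_n$ is an arbitrary measurable function of the previous answers and of an independent random seed $\omega$. The method is \emph{confined} if $x_1,\ldots,x_N$ always belong to the affine hull of $\dom R$. This is the case whenever gradients are sampled at affine combinations of $w_1$ and of outputs of proximity operators of multiples of $R$. In particular SPG, with or without relaxation, FOBOS \cite{DucSin}, and the accelerated methods of \cite{Hu,Lan12,GhaLan,IJLL} are confined.

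We denote by $\Nval(\varepsilon)$ the smallest budget with which some method achieves
\[
\E[T(\hat x)]-T(\ow)\leq\varepsilon
\]
on every instance in $\PP$. For $\mu>0$ we define $\Nit(\varepsilon)$ in the same way, with the requirement
\[
\mu\,\E[\|\hat x-\ow\|^2]\leq\varepsilon .
\]
Finally, $\Ncon(\varepsilon)$ is defined as $\Nit(\varepsilon)$, but only confined methods are allowed.

\subsection{Special cases}

\begin{example}({\bf Sums of functions}).
Let $L=\frac1M\sum_{i=1}^ML_i$ and $\G(x,\xi)=\nabla L_\xi(x)$, with $\xi$ uniform. Then (A2) states that the mean of $\|\nabla L_i-\nabla L\|^2$ is at most $\sigma^2+\rho\|\nabla L\|^2$. This is a common assumption on the heterogeneity of the terms.
\end{example}

\begin{example}({\bf Sketched gradients}).
Let $Q$ be a random map with $\E[Q(h)]=h$ and $\E[\|Q(h)-h\|^2]\leq\rho\|h\|^2$ for every $h$, such as a rescaled random choice of coordinates. Applying $Q$ to an independent unbiased gradient estimate of variance $\sigma_0^2$ gives (A1) and (A2), with $\sigma^2=(1+\rho)\sigma_0^2$.
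\end{example}

Our upper bounds apply to both examples. The lower bounds concern the whole class $\PP$. They do not exclude faster methods that use more than (A1) and (A2), for instance a finite sum structure or a small dimension.

\section{Main results and discussion}\label{s:main}

We first state the optimal complexities, and then the upper and lower bounds from which they follow.

\subsection{Optimal complexity}

\begin{theorem}\label{t:main}
There is a universal constant $c>0$ such that the following hold for all $\sigma,\rho,g\geq0$ and $\beta,D,\varepsilon>0$.
\begin{enumerate}[{\rm(i)}]
\item If $\mu=0$ and $\varepsilon\leq c\beta D^2$, then
\begin{equation}\label{e:m1}
\Nval(\varepsilon)\asymp\sqrt{\frac{\beta D^2}{\varepsilon}}+\frac{\rho\beta D^2}{\varepsilon}+\frac{\sigma_*^2D^2}{\varepsilon^2}.
\end{equation}
\item Let $\mu>0$, $\kappa=\beta/\mu\geq8$, and $\varepsilon\leq c\mu D^2$. Set $\Lambda=\log(\mu D^2/\varepsilon)$. Then
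\begin{align}
\Nit(\varepsilon)&\asymp(1+\rho)\sqrt\kappa\,\Lambda+\frac{\sigma_*^2}{\mu\varepsilon},\label{e:m2}\\
\Ncon(\varepsilon)&\asymp\rho\kappa\,\Lambda+\frac{\sigma_*^2}{\mu\varepsilon}&&\text{if }\rho\geq1,\label{e:m3}\\
\Nval(\varepsilon)&\asymp(1+\rho)\sqrt\kappa\,\Lambda+\sqrt{\rho\kappa\,\frac{\sigma_*^2}{\mu\varepsilon}}+\frac{\sigma_*^2}{\mu\varepsilon}&&\text{if }\varepsilon\leq\frac{c\mu D^2}{\kappa}.\label{e:m4}
\end{align}
\end{enumerate}
ASPG attains \eqref{e:m1}, \eqref{e:m2}, and \eqref{e:m4}, and SPG attains \eqref{e:m3}. All the lower bounds hold when $R$ is the indicator function of a fixed hyperplane.
\end{theorem}

Consider first $\sigma=g=0$ and $\rho\geq1$. For $R=0$, the order of $\rho\sqrt{\beta D^2/\varepsilon}$ gradients suffices \cite{VBS}. By \eqref{e:m1}, one linear constraint raises this to $\rho\beta D^2/\varepsilon$, although the constrained solution is also an unconstrained minimizer. Hence the convex result of \cite{VBS} has no proximal counterpart.

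In the strongly convex case, \eqref{e:m3} confirms the suggestion of \cite{RVV} for all confined methods. When $\rho\geq1$, none of them improves on the iterates of SPG by more than a constant factor, in any of the parameters. By \eqref{e:m2}, the suggestion fails for general methods. The three complexities in (ii) are different. For $\rho=1$ and $\sigma_*^2/(\mu\varepsilon)=\sqrt\kappa$ they are, up to the logarithm, $\kappa^{1/2}$, $\kappa$, and $\kappa^{3/4}$.

\subsection{Convergence of the ASPG algorithm}

The next results hold in every separable Hilbert space. The strong convexity may come from $L$, from $R$, or from both.

\begin{theorem}\label{t:up}
Suppose that (A1)--(A4) are satisfied, and set $S_n=\sum_{i=1}^na_i\gamma_i$. The sequences generated by Algorithm \ref{a:main} satisfy, for every $n\in\NN^*$,
\begin{align}
\E[\|w_{n+1}-\ow\|^2]&\leq\frac{D^2+8\sigma_*^2S_n}{1+mA_n},\label{e:up1}\\
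\E[T(v_{n+1})]-T(\ow)&\leq\Big(5+32\rho\beta\frac{S_n}{A_n}\Big)\frac{D^2+8\sigma_*^2S_n}{2A_n}.\label{e:up2}
\end{align}
If moreover $m>0$, $\sum_n\gamma_n=+\infty$, and $\sum_n\gamma_n^2<+\infty$, then $w_n\to\ow$ almost surely.
\end{theorem}

\begin{corollary}\label{c:up}
Suppose that (A1)--(A3) are satisfied, and let $N\in\NN^*$.
\begin{enumerate}[{\rm(i)}]
\item Let $m=0$ and $\gamma_n=\min\{n/(4B),\,1/(\rho\beta),\,D/(\sigma_*\sqrt N)\}$, with $1/0=+\infty$. Then
\[
\E[T(v_{N+1})]-T(\ow)\leq37\Big(\frac{4BD^2}{N^2}+\frac{\rho\beta D^2}{N}+\frac{5\sigma_*D}{\sqrt N}\Big).
\]
\item Let $m>0$ and $K=\lceil\sqrt{2B/m}\,\rceil$. Let $N\geq8K$ be even, and let
\begin{equation}\label{e:steps}
\gamma_n=\frac1m\min\Big\{\frac{n}{2K^2},\;\frac{2}{2K+(n-N/2)_+}\Big\}.
\end{equation}
Then
\begin{align*}
\E[\|w_{N+1}-\ow\|^2]&\leq D^2\exp\Big(-\frac{N}{8K}\Big)+\frac{144\sigma_*^2}{m^2N},\\
\E[T(v_{N+1})]-T(\ow)&\leq\Big(5+\frac{1152\rho\beta}{mN}\Big)\Big(mD^2\exp\Big(-\frac{N}{8K}\Big)+\frac{144\sigma_*^2}{mN}\Big).
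\end{align*}
\end{enumerate}
\end{corollary}

The step-sizes \eqref{e:steps} do not depend on $\sigma$, $g$, or $D$. No boundedness of the iterates or of $\dom R$ is assumed. For constrained problems, the complexity given by (i) is already contained in \cite{IJLL}. Part (ii) improves the second bound in \eqref{e:known}.

\subsection{Lower bounds}

We write $\ell^2=\XX\times\RR$, where $\XX$ is a copy of $\ell^2$, and we denote its points by $x=(z,t)$. Let $V=\XX\times\{0\}$.

\begin{theorem}\label{t:low}
There is a universal constant $c_0>0$ with the following property. Let $\beta\geq8\mu$ and fix a method with budget $N$. Each of the following statements holds for some instance in $\PP$ with $R=\iota_V$.
\begin{enumerate}[{\rm(i)}]
\item Suppose that $N\geq\rho$. Set $r_N=\min\{D,\sigma_*/(\mu\sqrt N)\}$ if $\mu>0$, and $r_N=D$ if $\mu=0$. Then
\[
\E[T(\hat x)]-T(\ow)\geq c_0\Big(\mu+\frac{\rho\beta}{N}\Big)r_N^2,\qquad \mu\,\E[\|\hat x-\ow\|^2]\geq c_0\,\mu r_N^2 .
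\]
\item If $\mu>0$, $\rho>0$, and the method is confined, then
\[
\E[\|\hat x-\ow\|^2]\geq c_0D^2\exp\Big(-\frac{64N}{\rho\kappa}\Big).
\]
\item If $\mu>0$, then
\[
\E[\|\hat x-\ow\|^2]\geq c_0D^2\exp\Big(-\frac{72N}{(9+\rho)\sqrt\kappa}\Big).
\]
This statement also holds with $R=0$ in place of $\iota_V$.
\end{enumerate}
\end{theorem}

The mechanism behind (i) and (ii) is the following. The gradient of $L$ can be almost normal to $V$. Its normal component says little about the solution, but by (A2) it permits a large noise, and this noise hides the small tangential component. In the strongly convex case a method can reduce the normal component by leaving $V$, which is what ASPG does. In the convex instance used for (i), the signal and the noise decrease together, so leaving $V$ does not help.

Part (iii) is also of interest for $R=0$. Mishkin, Pilanci, and Schmidt \cite{MPS} ask whether the linear dependence on the strong growth constant in \cite{VBS} is tight, or can be reduced to a square root. By (iii), under the strong growth condition alone it is tight, for all methods.

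\section{Proof of the Main Results}\label{s:proofs}

\subsection{Upper bounds}

Set $u=\nabla L(\ow)$, so that $-u\in\partial R(\ow)$, and define
\[
\tL(w)=L(w)-L(\ow)-\scal{u}{w-\ow},\qquad \tR(w)=R(w)-R(\ow)+\scal{u}{w-\ow}.
\]
Both functions are convex and nonnegative, and $\tL+\tR=T-T(\ow)$. Let $\mathcal A_n$ be the $\sigma$-algebra generated by $\xi_1,\ldots,\xi_{n-1}$, and let $h_n=\nabla L(x_n)$. We also set
\[
P_n=1+mA_n=\prod_{i=1}^n(1+m\gamma_i),\qquad\text{so that}\quad a_n=\gamma_nP_{n-1}.
\]
Since $\nabla L$ and proximity operators are Lipschitz continuous, (A2) shows by induction that all the vectors in \eqref{e:alg} are square integrable. The following estimate is the core of the analysis. Note that $\tL$ and $\tR$ are evaluated at different points.

\begin{proposition}\label{p:key}
Suppose that (A1)--(A4) are satisfied, and set
\[
\Phi_n=A_{n-1}\big(\tL(y_n)+\tR(v_n)\big)+\frac{P_{n-1}}2\|w_n-\ow\|^2 .
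\]
Then, for every $n\in\NN^*$, we have $B\lambda_n\gamma_n\leq1$ and
\begin{equation}\label{e:key}
\E[\Phi_{n+1}|\mathcal A_n]+\rho a_n\gamma_n\|h_n\|^2\leq\Phi_n+4\sigma_*^2a_n\gamma_n .
\end{equation}
\end{proposition}

\begin{proof}
By (A4), $a_i\geq\gamma_i\geq i\gamma_n/n$ for $i\leq n$. Hence
\begin{equation}\label{e:An}
A_n\geq\sum_{i=1}^n\gamma_i\geq\frac{(n+1)\gamma_n}2 .
\end{equation}
It follows that $\lambda_n\leq2/(n+1)+m\gamma_n$, and so $B\lambda_n\gamma_n\leq2B\gamma_1+mB\gamma_n^2\leq1$.

Fix $n$ and drop the index from $x_n,\lambda_n,\gamma_n,h_n,\G_n$. Set $\eta=4\rho\lambda\gamma$, $\zeta=\G-h$, and $\Delta=w_{n+1}-w_n$. Then
\[
y_{n+1}-x=(1-\lambda)(y_n-x)+\lambda(w_{n+1}-x)-\eta\G=\lambda\Delta-\eta\G .
\]
The descent lemma and the convexity of $L$ give
\begin{align}
L(y_{n+1})&\leq L(x)+\scal{h}{y_{n+1}-x}+\frac\beta2\|\lambda\Delta-\eta\G\|^2\notag\\
&\leq(1-\lambda)L(y_n)+\lambda\big(L(x)+\scal{h}{w_{n+1}-x}\big)\notag\\
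&\qquad-\eta\scal h\G+\beta\lambda^2\|\Delta\|^2+\beta\eta^2\|\G\|^2.\label{e:k1}
\end{align}
The point $w_{n+1}$ minimizes the $(\gamma^{-1}+m)$-strongly convex function
\[
w\mapsto\scal\G w+R(w)+\frac\mu2\|w-x\|^2+\frac1{2\gamma}\|w-w_n\|^2 .
\]
Set $W=\big(\|w_n-\ow\|^2-(1+m\gamma)\|w_{n+1}-\ow\|^2\big)/(2\gamma)$. Comparing the values of this function at $w_{n+1}$ and at $\ow$, we get
\[
\scal{\G}{w_{n+1}-\ow}+R(w_{n+1})\leq R(\ow)+\frac\mu2\|\ow-x\|^2+W-\frac{\|\Delta\|^2}{2\gamma}.
\]
We add the inequality $L(x)+\scal h{\ow-x}\leq L(\ow)-\frac\mu2\|\ow-x\|^2$ and use $-\scal\zeta\Delta\leq\gamma\|\zeta\|^2+\|\Delta\|^2/(4\gamma)$. This yields
\begin{equation}\label{e:k2}
L(x)+\scal h{w_{n+1}-x}+R(w_{n+1})\leq T(\ow)+W-\scal\zeta{w_n-\ow}+\gamma\|\zeta\|^2-\frac{\|\Delta\|^2}{4\gamma}.
\end{equation}
Next, since $y_{n+1}-(1-\lambda)y_n-\lambda w_{n+1}=-\eta\G$,
\begin{multline*}
\tL(y_{n+1})-(1-\lambda)\tL(y_n)+\lambda\tR(w_{n+1})\\
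=L(y_{n+1})-(1-\lambda)L(y_n)+\lambda R(w_{n+1})-\lambda T(\ow)+\eta\scal u\G .
\end{multline*}
We insert \eqref{e:k1} and \eqref{e:k2}. The terms in $\|\Delta\|^2$ can be dropped because $4\beta\lambda\gamma\leq1$. We obtain
\begin{equation}\label{e:k3}
\tL(y_{n+1})-(1-\lambda)\tL(y_n)+\lambda\tR(w_{n+1})\leq\lambda W+Z,
\end{equation}
where
\[
Z=-\lambda\scal\zeta{w_n-\ow}+\lambda\gamma\|\zeta\|^2+\eta\scal{u-h}{\G}+\beta\eta^2\|\G\|^2 .
\]
From $B\lambda\gamma\leq1$ we get $\beta\eta^2\leq\lambda\gamma$ and $\beta\eta^2(1+\rho)\leq\rho\lambda\gamma$. Moreover $\scal uh\leq g^2+\|h\|^2/4$. Therefore (A1) and (A2) give
\begin{align*}
\E[Z|\mathcal A_n]&\leq\lambda\gamma\big(\sigma^2+\rho\|h\|^2\big)+4\rho\lambda\gamma\Big(g^2-\frac34\|h\|^2\Big)+\beta\eta^2\big(\sigma^2+(1+\rho)\|h\|^2\big)\\
&\leq\lambda\gamma\big(2\sigma^2+4\rho g^2-\rho\|h\|^2\big)\leq\lambda\gamma\big(4\sigma_*^2-\rho\|h\|^2\big).
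\end{align*}
Finally, multiply \eqref{e:k3} by $A_n$. We have $A_n(1-\lambda)=A_{n-1}$ and
\[
A_n\lambda W=\frac{P_{n-1}}2\|w_n-\ow\|^2-\frac{P_n}2\|w_{n+1}-\ow\|^2 .
\]
By convexity, $A_n\tR(v_{n+1})\leq A_{n-1}\tR(v_n)+a_n\tR(w_{n+1})$, and \eqref{e:key} follows.
\end{proof}

\medskip
{\em Proof of Theorem \ref{t:up}.}
Set $M_n=D^2/2+4\sigma_*^2S_n$. Since $\Phi_1\leq D^2/2$, summing \eqref{e:key} gives
\begin{equation}\label{e:sum}
\E[\Phi_{n+1}]+\rho\sum_{i=1}^na_i\gamma_i\E[\|h_i\|^2]\leq M_n .
\end{equation}
This proves \eqref{e:up1}. For \eqref{e:up2} we estimate the distance between $v_{n+1}$ and $y_{n+1}$. By \eqref{e:alg},
\[
A_n(v_{n+1}-y_{n+1})=4\rho\sum_{i=1}^na_i\gamma_ih_i+4\rho\sum_{i=1}^na_i\gamma_i(\G_i-h_i).
\]
By the Cauchy--Schwarz inequality and \eqref{e:sum}, the first term has mean square norm at most $16\rho S_nM_n$. The second term is a sum of martingale differences, and $a_i\gamma_i=A_i\lambda_i\gamma_i\leq A_n/B$. Its mean square norm is therefore at most
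\[
\frac{16\rho^2A_n}{B}\sum_{i=1}^na_i\gamma_i\big(\sigma^2+\rho\E[\|h_i\|^2]\big)\leq\frac{A_n}\beta\big(\sigma^2S_n+M_n\big)\leq\frac{5A_nM_n}{4\beta}.
\]
Hence
\[
\beta\,\E[\|v_{n+1}-y_{n+1}\|^2]\leq\Big(32\rho\beta\frac{S_n}{A_n}+\frac52\Big)\frac{M_n}{A_n}.
\]
Since $\tL$ is nonnegative with $\beta$-Lipschitz gradient, $\|\nabla\tL\|^2\leq2\beta\tL$. The descent lemma then gives $\tL(v)\leq2\tL(y)+\beta\|v-y\|^2$ for all $v,y\in\HH$. Thus
\[
T(v_{n+1})-T(\ow)\leq\frac{2\Phi_{n+1}}{A_n}+\beta\|v_{n+1}-y_{n+1}\|^2,
\]
and \eqref{e:up2} follows.

For the last assertion, set $\Psi_n=\Phi_n/P_{n-1}\geq\|w_n-\ow\|^2/2$. By \eqref{e:key},
\[
\E[\Psi_{n+1}|\mathcal A_n]\leq\Psi_n-\frac{m\gamma_n}{1+m\gamma_n}\Psi_n+4\sigma_*^2\gamma_n^2 .
\]
By the Robbins--Siegmund theorem \cite{RobSie}, almost surely $(\Psi_n)_{n\in\NN^*}$ converges and the subtracted terms are summable. Since $(\gamma_n)_{n\in\NN^*}$ is bounded and not summable, the limit is zero.
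\hfill$\square$

\medskip
The following elementary lemma is proved in the Appendix.

\begin{lemma}\label{l:steps}
Let $m>0$, let $K\in\NN^*$ be arbitrary, and let $N\geq8K$ be even. Define $\gamma_n$ by \eqref{e:steps}, and set $P_n=\prod_{i=1}^n(1+m\gamma_i)$ and $S_N=\sum_{n=1}^N\gamma_n^2P_{n-1}$. Then $\gamma_n\leq1/(mK)$ for every $n$, and
\[
P_N\geq\exp\Big(\frac N{8K}\Big),\qquad S_N\leq\frac{18P_N}{m^2N}.
\]
\end{lemma}

{\em Proof of Corollary \ref{c:up}.}
(i): Condition (A4) holds. The step-sizes are nondecreasing, so $S_N/A_N\leq\gamma_N$, and $A_N\geq N\gamma_N/2$ by \eqref{e:An}. Since $\rho\beta\gamma_N\leq1$, the right hand side of \eqref{e:up2} is at most $37\big(D^2/(N\gamma_N)+4\sigma_*^2\gamma_N\big)$. It remains to use $1/\gamma_N\leq4B/N+\rho\beta+\sigma_*\sqrt N/D$ and $\sigma_*^2\gamma_N\leq\sigma_*D/\sqrt N$.

(ii): Condition (A4) holds because $mK^2\geq2B$. The first bound follows from \eqref{e:up1} and Lemma \ref{l:steps}. Since $P_N\geq2$, we have $mA_N\geq P_N/2$, and therefore $S_N/A_N\leq36/(mN)$. The second bound now follows from \eqref{e:up2}.
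\hfill$\square$

\subsection{Lower bounds}

We identify $\RR^d$ with the span of the first $d$ basis vectors of $\XX$. The next lemma, proved in the Appendix, limits the speed at which a hidden direction can be learned from noisy copies of it. It shows that, in high dimension, exact linear measurements of the direction give no further help.

\begin{lemma}\label{l:hidden}
For every $N\in\NN^*$ and $s>0$ there exists $d\in\NN^*$ such that the following holds. Consider a method with budget $N$ whose calls always lie in a set $Q\subset\XX\times\RR$. For each unit vector $e\in\RR^d$, let $\G_e$ be an oracle with $\xi\sim\mathcal N(0,I_d/d)$. Suppose that, for every $x=(z,t)\in Q$,
\begin{equation}\label{e:form}
\G_e(x,\xi)=F+(\alpha e+\varsigma\xi,0)\qquad\text{and}\qquad|\alpha|\dist(e,\RR z)\leq s\,\varsigma,
\end{equation}
where $F\in\XX\times\RR$, $\alpha\in\RR$, and $\varsigma\geq0$ are measurable functions of $(x,\scal ez)$ only. Then there exists $e$ such that the output $\hat x=(\hat z,\hat t)$ obtained with $\G_e$ satisfies
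\[
\dist^2(e,\RR\hat z)\geq0.99\,(1+2s^2)^{-N}
\]
with probability at least $1/2$.
\end{lemma}

{\em Proof of Theorem \ref{t:low}}(i).
Set
\[
s^2=\frac1{40N},\qquad\delta^2=\frac{\rho s^2}2\leq1,\qquad k=\frac\beta4,\qquad r=\min\Big\{D,\frac{s\sigma_*}{6\mu}\Big\},
\]
with $r=D$ if $\mu=0$. Then $r\geq r_N/38$, and we may assume that $r>0$. Take $d$ from Lemma \ref{l:hidden}. For a unit vector $e\in\RR^d$ and $x=(z,t)$, define
\[
\psi(x)=\big(b-\delta\scal ez-t\big)_+,\qquad
L(x)=\frac k2\psi(x)^2+\frac k2\big((\|z\|-r)_+\big)^2+\frac\mu2\|x-\ox\|^2,
\]
where $b$ and $\ox$ are chosen as follows.
\begin{enumerate}[(a)]
\item If $\mu=0$ or $\sigma^2\geq\rho g^2$, take $b=\delta r$ and $\ox=(re,0)$. In this case $2\mu^2r^2\leq s^2\sigma^2$.
\item Otherwise $\mu>0$ and $\delta>0$. Take $b=\delta r+\mu r/(k\delta)$ and $\ox=(0,b)$. In this case $\sigma_*\leq\sqrt{2\rho}\,g$, so that $3\mu r\leq\delta g$.
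\end{enumerate}
The function $L$ is $\mu$-strongly convex. Its gradient is Lipschitz continuous with constant $k(1+\delta^2)+k+\mu\leq\beta$.

The point $\ow=(re,0)$ minimizes $L$ on $V$ and satisfies (A3). Indeed, in case (a) we have $\nabla L(\ow)=0$. In case (b) we have $k\psi(\ow)=\mu r/\delta$. Hence $\nabla L(\ow)=(0,-\mu r/\delta-\mu b)$, which is orthogonal to $V$. Its norm is at most $3\mu r/\delta\leq g$, because $\delta\leq1$ and $\mu\leq k$.

We define the oracle by
\[
\G_e(x,\xi)=\nabla L(x)+(\varsigma\xi,0),\qquad\varsigma^2=\sigma^2+\rho k^2\psi(x)^2 .
\]
Condition (A1) is clear. To check (A2), let $L_0$ be the sum of the first two terms of $L$. It is convex and nonnegative, and $L_0(\ox)=0$ in both cases. Thus $\scal{\nabla L_0(x)}{x-\ox}\geq0$, and
\[
\|\nabla L(x)\|\geq\|\nabla L_0(x)\|\geq|\partial_tL_0(x)|=k\psi(x).
\]
Since $\E[\|\xi\|^2]=1$, (A2) holds.

The oracle has the form \eqref{e:form} on the whole space, with $\alpha=-k\delta\psi(x)-\mu r$ in case (a) and $\alpha=-k\delta\psi(x)$ in case (b). In both cases
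\[
\alpha^2\leq2k^2\delta^2\psi(x)^2+s^2\sigma^2=s^2\varsigma^2 .
\]
Since $\dist(e,\RR z)\leq1$, Lemma \ref{l:hidden} applies. We have $0.99(1+2s^2)^{-N}\geq0.99\cdot0.95\geq15/16$. Hence, for some $e$, with probability at least $1/2$,
\begin{equation}\label{e:far}
\|\hat x-\ow\|^2\geq\frac{15}{16}r^2\qquad\text{and}\qquad\scal e{\hat z}\leq\frac{\|\hat z\|}4 .
\end{equation}
This proves the bound on the distance.

Assume \eqref{e:far}. If $\hat x\notin V$, then $T(\hat x)=+\infty$. Otherwise
\[
T(\hat x)-T(\ow)=L(\hat x)-L(\ow)-\scal{\nabla L(\ow)}{\hat x-\ow},
\]
which is the sum of the nonnegative Bregman divergences of the three terms of $L$. The third one is at least $\mu r^2/4$. If $\|\hat z\|\geq2r$, the second one is at least $kr^2/2$. If $\|\hat z\|<2r$, then $\scal e{\hat z}\leq r/2$. The affine function inside $\psi$ is nonnegative at $\ow$, and it is then larger at $\hat x$ by at least $\delta r/2$. So the first divergence is at least $k\delta^2r^2/8$. In all cases
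\[
T(\hat x)-T(\ow)\geq\Big(\frac\mu4+\frac{k\delta^2}8\Big)r^2=\Big(\frac\mu4+\frac{\rho\beta}{2560N}\Big)r^2,
\]
which proves the bound on the objective values.
\hfill$\square$

\medskip
{\em Proof of Theorem \ref{t:low}}(ii).
Set $k=\beta/2$, $\delta^2=\mu/k\leq1$, and $s^2=32/(\rho\kappa)$, and take $d$ from Lemma \ref{l:hidden}. Let $C$ be the closed convex cone $\{(z,t)\mid t\geq\delta\|z\|\}$. For a unit vector $e\in\RR^d$, set $\ow=(De,0)$ and
\[
L(x)=\frac k2\dist^2(x-\ow,C)+\frac\mu2\|x-\ow\|^2,\qquad
\G_e(x,\xi)=\nabla L(x)+\big(\sqrt\rho\,\|\nabla L(x)\|\,\xi,0\big).
\]
Since $\nabla L(\ow)=0$, this instance belongs to $\PP$.

Let $x=(z,0)\in V$ and $p=z-De$. The projection of $(p,0)$ onto $C$ is $(p,\delta\|p\|)/(1+\delta^2)$. Indeed, this point lies in $C$, and the residual $(\delta^2p,-\delta\|p\|)/(1+\delta^2)$ is orthogonal to it and lies in the polar cone. Therefore
\[
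\nabla L(x)=\Big(\mu'p,\,-\frac{k\delta\|p\|}{1+\delta^2}\Big),\qquad\mu'=\mu+\frac{k\delta^2}{1+\delta^2}\leq2\mu .
\]
The norm $\|p\|$ is a function of $z$ and $\scal ez$, and $\|p\|\geq D\dist(e,\RR z)$. So on $Q=V$ the oracle has the form \eqref{e:form}, with $\alpha=-\mu'D$ and $\varsigma\geq\frac12\sqrt{\rho k\mu}\,\|p\|$. The inequality in \eqref{e:form} holds because
\[
|\alpha|\dist(e,\RR z)\leq2\mu\|p\|\leq4\sqrt{\frac{\mu}{\rho k}}\;\varsigma=s\,\varsigma .
\]
A confined method makes its calls in $V$. By Lemma \ref{l:hidden}, for some $e$ we have $\|\hat x-\ow\|^2\geq0.99D^2\exp(-2s^2N)$ with probability at least $1/2$.
\hfill$\square$

\medskip
{\em Proof of Theorem \ref{t:low}}(iii).
We construct a family of instances whose solutions have a common nonzero norm, and we prove the bound with $\|\ow\|$ in place of $D$. This suffices. Indeed, for $\tau>0$, replacing $L$ by $\tau^2L(\cdot/\tau)$ and $\G$ by $\tau\G(\cdot/\tau,\xi)$ multiplies the solution by $\tau$ and preserves $\beta$, $\mu$, (A1), and (A2) with $\sigma=0$.

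{\em Step 1: the function.}
Set $k=\beta/8$, and define $q\in\left]0,1\right[$ by $q+1/q=2+2\mu/k$. Since $q+1/q-2\geq(\log q)^2$, we have $q\geq\exp(-4/\sqrt\kappa)$. Fix $M>N$ with $q^{2(M-N)}\leq1/2$. Below, $\delta>0$ is small depending only on $M,k,\mu$, and then $d$ is large.

Take $M$ disjoint sets of $d$ basis vectors of $\XX$. Draw $e_i$ uniformly from the $i$-th set, independently for $1\leq i\leq M$, and identify $e_i$ with $(e_i,0)$. Set $s_0(x)=1$, $s_i(x)=\scal{e_i}{x}$, $\phi(x)=\sqrt{1+\|x\|^2}$, and
\[
\psi_i=s_{i-1}-s_i-\delta\phi,\qquad f_i=\tfrac12\big((\psi_i)_+\big)^2,\qquad L=k\sum_{i=1}^Mf_i+\mu\|\cdot\|^2 .
\]
The gradient of $L$ is locally Lipschitz continuous. Along a line with unit direction $h$, the second derivative of $L$ is almost everywhere equal to
\[
2\mu+k\sum_{i=1}^M\Big(1_{\{\psi_i>0\}}\scal{\nabla\psi_i}h^2-\delta(\psi_i)_+\scal{\nabla^2\phi\,h}h\Big).
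\]
We have $0\leq\scal{\nabla^2\phi\,h}h\leq1/\phi$, $(\psi_i)_+\leq2\phi$, and $\sum_i\scal{\nabla\psi_i}h^2\leq(2+\delta\sqrt M)^2$. Choose $\delta$ so that $2kM\delta\leq\mu$ and $(2+\delta\sqrt M)^2\leq5$. Then the second derivative lies in $[\mu,2\mu+5k]\subset[\mu,\beta]$. So $L$ is $\mu$-strongly convex with $\beta$-Lipschitz gradient.

{\em Step 2: the solution.}
The function $L$ is invariant under the reflection in the span of $e_1,\ldots,e_M$. Its minimizer $\ow$ therefore lies in this span, and it is the solution both for $R=0$ and for $R=\iota_V$. The coordinates $\bar s_i=s_i(\ow)$ depend neither on $d$ nor on the choice of the $e_i$. For $\delta=0$ they are
\[
\frac{q^i+q^{2M+1-i}}{1+q^{2M+1}}\in\Big[\frac{q^i}2,\,2q^i\Big].
\]
Indeed, this sequence equals $1$ at $i=0$ and decreases up to $i=M$. It takes the same value at $M$ and $M+1$, and it satisfies the optimality conditions $s_{i-1}+s_{i+1}=(2+2\mu/k)s_i$.

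As $\delta\to0$, the restriction of $L$ to the span converges locally uniformly, and the minimizers stay bounded since $\mu\|\ow\|^2\leq L(0)\leq k/2$. Hence the minimizers converge, and $q^i/3\leq\bar s_i\leq3q^i$ for small $\delta$. For $0\leq J<M$, set $\Theta_J=(\sum_{i=J+1}^M\bar s_i^2)^{1/2}\geq q^M/3$. By the choice of $M$,
\begin{equation}\label{e:tail}
(\forall J\leq N)\qquad\Theta_J^2\geq\frac{q^{2J+2}}{18(1-q^2)}\geq\frac{q^{2J}}{162}\|\ow\|^2 .
\end{equation}

Let $j(x)$ be the largest $i\in\{1,\ldots,M\}$ such that $|s_i(x)|>\delta\phi(x)/2$, and let $j(x)=0$ if there is none. If $j(x)\leq J<M$, then
\[
\|x-\ow\|\geq\Theta_J-\tfrac12\sqrt M\,\delta\phi(x),\qquad\phi(x)\leq\phi(\ow)+\|x-\ow\| .
\]
As $\delta\to0$, $\phi(\ow)$ stays bounded and $\Theta_J\geq q^M/3$. So, for small $\delta$,
\begin{equation}\label{e:prog}
j(x)\leq J<M\quad\Longrightarrow\quad\|x-\ow\|\geq\Theta_J/2\ \text{ and }\ \|x-\ow\|\geq\delta\phi(x).
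\end{equation}

{\em Step 3: the oracle.}
Write $j=j(x)$. For $i\geq j+2$ we have $\psi_i(x)\leq0$, and hence $\nabla f_i(x)=0$. Let $\xi$ be a Bernoulli variable with mean $p=9/(9+\rho)$, and define
\begin{equation}\label{e:chain}
\G(x,\xi)=2\mu x+k\sum_{i=1}^{j}\nabla f_i(x)+\frac\xi p\,k\nabla f_{j+1}(x),
\end{equation}
where the last term is absent if $j=M$. Then (A1) holds, and the variance is zero if $j=M$. If $j<M$, then
\[
\scal{\nabla L(x)}{e_{j+1}}=-k(\psi_{j+1}(x))_++\Big(2\mu-\frac{k\delta}{\phi(x)}\sum_{i=1}^M(\psi_i(x))_+\Big)s_{j+1}(x),
\]
and the coefficient of $s_{j+1}(x)$ lies in $[\mu,2\mu]$. By \eqref{e:prog} and strong convexity,
\[
k(\psi_{j+1}(x))_+\leq\|\nabla L(x)\|+\mu\delta\phi(x)\leq\|\nabla L(x)\|+\mu\|x-\ow\|\leq2\|\nabla L(x)\| .
\]
Moreover $\|\nabla\psi_{j+1}\|\leq\sqrt2+\delta\leq3/2$ for small $\delta$. Thus $k\|\nabla f_{j+1}(x)\|\leq3\|\nabla L(x)\|$. The variance of $\G(x,\xi)$ is at most $9(1/p-1)\|\nabla L(x)\|^2=\rho\|\nabla L(x)\|^2$, so (A2) holds with $\sigma=0$.

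{\em Step 4: the progress of a method.}
Set $J_0=0$ and $J_n=\xi_1+\cdots+\xi_n$. Condition on $\omega,\xi_1,\ldots,\xi_N$. Consider an auxiliary run in which the $n$-th answer is computed by \eqref{e:chain}, except that only indices $i\leq J_{n-1}$ are considered in the definition of $j(x_n)$. Given $x_n$, this answer depends only on $e_1,\ldots,e_{J_n}$. By induction, in the auxiliary run $x_n$ is a function of $e_1,\ldots,e_{J_{n-1}}$ for every $n\leq N+1$.

At most $4/\delta^2$ basis vectors $e$ satisfy $|\scal e{x_n}|>\delta\phi(x_n)/2$. By a union bound, the event
\[
(\forall n\leq N+1)\qquad j(x_n)\leq J_{n-1}
\]
has conditional probability at least $1-4M(N+1)/(\delta^2d)$, which is at least $1/2$ for large $d$. On this event the auxiliary run coincides with the true one. By \eqref{e:prog}, \eqref{e:tail}, and Jensen's inequality,
\[
\E[\|\hat x-\ow\|^2]\geq\frac{\|\ow\|^2}{1296}\,\E[q^{2J_N}]\geq\frac{\|\ow\|^2}{1296}\,q^{2pN}\geq\frac{\|\ow\|^2}{1296}\exp\Big(-\frac{72N}{(9+\rho)\sqrt\kappa}\Big).
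\]
The expectation includes the choice of $e_1,\ldots,e_M$, so the bound holds for at least one choice.
\hfill$\square$

\subsection{Optimal complexity}

We can now combine the two sets of bounds.

\medskip
{\em Proof of Theorem \ref{t:main}.}
{\em Upper bounds.} For \eqref{e:m1}, use Corollary \ref{c:up}(i) and note that $\rho\sqrt{\beta D^2/\varepsilon}\leq\rho\beta D^2/\varepsilon$. For \eqref{e:m2}, use the first bound of Corollary \ref{c:up}(ii), with $m=\mu$ and $K\asymp(1+\rho)\sqrt\kappa$. Since $N\geq8K$ implies $\rho\kappa/N\leq\sqrt\kappa$, the second bound gives
\[
\E[T(v_{N+1})]-T(\ow)\lesssim\sqrt\kappa\,\mu D^2\exp\Big(-\frac N{8K}\Big)+\frac{\sigma_*^2}{\mu N}+\frac{\rho\kappa\sigma_*^2}{\mu N^2}.
\]
This yields the upper bound in \eqref{e:m4}, because $\log\kappa\leq\Lambda$ when $\varepsilon\leq\mu D^2/\kappa$.

For \eqref{e:m3}, run \eqref{e:spg} with the step-sizes \eqref{e:steps}, where $m=\mu$ and $K=\lceil(1+2\rho)\kappa\rceil$. Then $(1+2\rho)\beta\gamma_n\leq1$. We argue as in \cite{RVV}, now with $x_n=w_n$. By (A1), (A2), and the cocoercivity of $\nabla L$,
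\[
\E[\|\G_n-u\|^2|\mathcal A_n]\leq(1+2\rho)\|h_n-u\|^2+2\sigma_*^2\leq\frac1{\gamma_n}\scal{h_n-u}{w_n-\ow}+2\sigma_*^2 .
\]
Since $\ow=\prox_{\gamma_nR}(\ow-\gamma_nu)$ and $\prox_{\gamma_nR}$ is nonexpansive, we get
\[
\E[\|w_{n+1}-\ow\|^2]\leq(1-\mu\gamma_n)\E[\|w_n-\ow\|^2]+2\gamma_n^2\sigma_*^2 .
\]
Multiply by $P_n=(1+\mu\gamma_n)P_{n-1}\leq2P_{n-1}$ and sum. This gives $\E[\|w_{N+1}-\ow\|^2]\leq(D^2+4\sigma_*^2S_N)/P_N$. Lemma \ref{l:steps} yields the upper bound in \eqref{e:m3}, since $K\asymp\rho\kappa$ for $\rho\geq1$.

{\em Lower bounds.} Let $\mu>0$, $\kappa\geq8$, and $\varepsilon\leq c_1\mu D^2$, where $c_1<c_0/2$ is a small universal constant. Suppose that a method with budget $N$ reaches accuracy $\varepsilon$ in either sense. By strong convexity, in both cases $\mu\E[\|\hat x-\ow\|^2]\leq2\varepsilon$. If $c_1$ is small enough, Theorem \ref{t:low}(iii) gives
\begin{equation}\label{e:l1}
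N\geq\frac{(9+\rho)\sqrt\kappa}{72}\Big(\Lambda-\log\frac2{c_0}\Big)\geq\frac{(1+\rho)\sqrt\kappa\,\Lambda}{144}\geq\rho .
\end{equation}
So Theorem \ref{t:low}(i) applies, and $c_0\mu r_N^2\leq2\varepsilon<c_0\mu D^2$. Hence $r_N=\sigma_*/(\mu\sqrt N)$ and
\begin{equation}\label{e:l2}
N\gtrsim\frac{\sigma_*^2}{\mu\varepsilon}.
\end{equation}
This proves \eqref{e:m2}. If the method is confined and $\rho>0$, Theorem \ref{t:low}(ii) also gives $N\gtrsim\rho\kappa\Lambda$, which proves \eqref{e:m3}. If the accuracy is reached for the objective values, Theorem \ref{t:low}(i) also gives $c_0\rho\beta\sigma_*^2/(\mu^2N^2)\leq\varepsilon$, which proves \eqref{e:m4}.

Finally, let $\mu=0$ and $\varepsilon\leq c_1\beta D^2/8$. The class $\PP$ contains the class with strong convexity constant $\mu'=\varepsilon/(c_1D^2)\leq\beta/8$. By \eqref{e:l1} and \eqref{e:l2} for this smaller class,
\[
N\geq\rho\qquad\text{and}\qquad N\gtrsim\sqrt{\frac{\beta D^2}\varepsilon}+\frac{\sigma_*^2D^2}{\varepsilon^2}.
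\]
Theorem \ref{t:low}(i) with $\mu=0$ then gives $N\geq c_0\rho\beta D^2/\varepsilon$. This proves \eqref{e:m1}, and the theorem holds with $c=c_1/8$.
\hfill$\square$

\section{Conclusion}

We computed the oracle complexity of composite convex optimization when the variance of the stochastic gradient grows with the gradient. Unlike in the deterministic and bounded variance settings, the nonsmooth term affects the answer. It rules out acceleration for convex problems. For strongly convex problems it rules out acceleration by confined methods, while a gradient correction that is not followed by a proximal step restores the accelerated rate for the last iterate.

Our lower bounds use high dimensional instances and general unbiased oracles. It would be interesting to know whether they persist when the oracle is the gradient of a smooth convex sample loss that can be evaluated at several points. Another question is whether the rates of ASPG can be attained without knowing $\rho$.

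\appendix
\section{Proofs of auxiliary results}\label{s:app}

{\em Proof of Lemma \ref{l:steps}.}
The bound $m\gamma_n\leq1/K$ is clear. Set $n_0=N/2\geq4K$. Then $m\gamma_{n_0}=1/K$. Since $\gamma_n/n$ is nonincreasing, $\sum_{n\leq n_0}m\gamma_n\geq n_0/(2K)$. The inequality $\log(1+t)\geq t/2$ on $[0,1]$ gives $P_N\geq P_{n_0}\geq\exp(N/(8K))$.

Set $Q=P_{n_0}/((2K+1)(2K+2))$. For $n>n_0$, write $j=2K+n-n_0\geq3$. Then $m\gamma_n=2/j$, and by telescoping $P_n=Q(j+1)(j+2)$. In particular $P_N\geq Qn_0^2$, and
\[
m^2\gamma_n^2P_{n-1}=\frac{4Q(j+1)}j\leq6Q\qquad(n>n_0).
\]
For the first half of the indices,
\[
\sum_{n\leq n_0}m^2\gamma_n^2P_{n-1}\leq\frac1K\sum_{n\leq n_0}(P_n-P_{n-1})\leq\frac{P_{n_0}}K\leq12KQ\leq3n_0Q .
\]
Hence $m^2S_N\leq9n_0Q\leq9P_N/n_0=18P_N/N$.
\hfill$\square$

\medskip
{\em Proof of Lemma \ref{l:hidden}.}
Let $\theta$, $\xi'_1,\ldots,\xi'_N$, and $\xi''_1,\ldots,\xi''_N$ be independent $\mathcal N(0,I_d/d)$ vectors, independent of the seed $\omega$. Set $e=\theta/\|\theta\|$. It suffices to prove the probability bound for this random $e$. Define
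\[
\tau_n=(1+2s^2)^{-(n-1)},\qquad s_n=\sqrt{2s^2/\tau_n},\qquad\zeta_n=s_n\theta+\xi'_n .
\]
Then $1/\tau_n=1+\sum_{i<n}s_i^2$.

{\em Step 1: a coupling.}
At the $n$-th call $x_n=(z_n,t_n)$, let $F_n,\alpha_n,\varsigma_n$ be the quantities in \eqref{e:form}, and set $c_n=\alpha_n/(s_n\|\theta\|)$. If $|c_n|\leq\varsigma_n$, answer
\[
F_n+\big(c_n\zeta_n+(\varsigma_n^2-c_n^2)^{1/2}\xi''_n,\,0\big).
\]
Otherwise answer $F_n+(\alpha_ne+\varsigma_n\xi''_n,0)$. Given $\theta$ and the past, the answer has the law of $\G_e(x_n,\xi)$ in both cases. So this is a realization of the true run.

Define an auxiliary run in the same way, except that the answer in the second case is $F_n$. If $\dist^2(\theta,\RR z_n)\geq\tau_n/2$, then by \eqref{e:form}
\[
|c_n|\leq\frac{s\,\varsigma_n}{s_n\dist(\theta,\RR z_n)}\leq\varsigma_n,
\]
and the first case occurs. Consider, in the auxiliary run, the event
\begin{equation}\label{e:event}
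\|\theta\|^2\leq1.005\qquad\text{and}\qquad(\forall n\leq N+1)\quad\dist^2(\theta,\RR z_n)\geq0.995\,\tau_n .
\end{equation}
On this event the two runs coincide and $\dist^2(e,\RR\hat z)\geq0.99\,\tau_{N+1}$. It remains to show that the probability of \eqref{e:event} tends to one as $d\to\infty$, uniformly over the methods and the oracles.

{\em Step 2: the auxiliary run.}
Fix $n\leq N+1$, and let $d>N+1$. Write $\theta=z_0+b$, where $z_0=\E[\theta|\zeta_1,\ldots,\zeta_{n-1}]$. By Gaussian conditioning, $b\sim\mathcal N(0,\tau_nI_d/d)$, and $b$ is independent of $\omega$, of $(\xi''_i)_{i\leq N}$, and of $\zeta_1,\ldots,\zeta_{n-1}$. Condition on all these variables and on $\|b\|$. Then $b$ is uniform on a sphere.

In the auxiliary run, $z_1,\ldots,z_n$ depend on $b$ only through
\[
\|\theta\|^2=\|z_0\|^2+2\scal b{z_0}+\|b\|^2\qquad\text{and}\qquad\scal\theta{z_i}=\scal{z_0}{z_i}+\scal b{z_i}.
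\]
Thus each $z_i$, for $1\leq i\leq n$, is a function of $\scal b{z_0},\ldots,\scal b{z_{i-1}}$.

Apply the Gram--Schmidt procedure to the projections of $z_0,\ldots,z_n$ onto $\RR^d$. When a vector adds no new direction, replace it by the first basis vector that does. This gives orthonormal vectors $q_0,\ldots,q_n$, and each $q_i$ is a function of $\scal b{q_0},\ldots,\scal b{q_{i-1}}$. By induction on $i$, given these $i$ numbers, the component of $b$ orthogonal to $q_0,\ldots,q_{i-1}$ is uniform on a sphere of the orthogonal complement. Consequently $(\scal b{q_i})_{0\leq i\leq n}$ has the same law as the first $n+1$ coordinates of $b$.

Let $\Pi$ be the orthogonal projection onto the span of $q_0,\ldots,q_n$. Removing the conditioning, we get $\E[\|\Pi b\|^2]=(n+1)\tau_n/d$. The span contains $z_0$ and the projection of $z_n$ onto $\RR^d$, and $\theta\in\RR^d$. Therefore
\[
\dist^2(\theta,\RR z_n)\geq\|\theta-\Pi\theta\|^2=\|b\|^2-\|\Pi b\|^2 .
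\]
The variables $\|b\|^2/\tau_n$ and $\|\theta\|^2$ have mean $1$ and variance $2/d$. By the inequalities of Chebyshev and Markov and a union bound over $n$, the event \eqref{e:event} fails with probability at most $CN^2/d$, where $C$ is universal. Any sufficiently large $d$ proves the lemma.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{AllOre} Z. Allen-Zhu and L. Orecchia, {\em Linear coupling: an ultimate unification of gradient and mirror descent}, in Innovations in Theoretical Computer Science, 2017.

\bibitem{Arj} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, {\em Lower bounds for non-convex stochastic optimization}, Math. Program., 199 (2023), pp. 165--214.

\bibitem{AusTeb} A. Auslender and M. Teboulle, {\em Interior gradient and proximal methods for convex and conic optimization}, SIAM J. Optim., 16 (2006), pp. 697--725.

\bibitem{BerTsi00} D. P. Bertsekas and J. N. Tsitsiklis, {\em Gradient convergence in gradient methods with errors}, SIAM J. Optim., 10 (2000), pp. 627--642.

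\bibitem{BolGup} R. Bollapragada and S. Gupta, {\em On the convergence and complexity of proximal gradient and accelerated proximal gradient methods under adaptive gradient estimation}, arXiv:2507.14479, 2025.

\bibitem{DucSin} J. Duchi and Y. Singer, {\em Efficient online and batch learning using forward backward splitting}, J. Mach. Learn. Res., 10 (2009), pp. 2899--2934.

\bibitem{GasNes} A. V. Gasnikov and Yu. E. Nesterov, {\em Universal method for stochastic composite optimization problems}, Comput. Math. Math. Phys., 58 (2018), pp. 48--64.

\bibitem{GhaLan} S. Ghadimi and G. Lan, {\em Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II}, SIAM J. Optim., 22 (2012), pp. 1469--1492, and 23 (2013), pp. 2061--2089.

\bibitem{GSW} K. Gupta, J. W. Siegel, and S. Wojtowytsch, {\em Nesterov acceleration despite very noisy gradients}, in Advances in Neural Information Processing Systems, 2024.

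\bibitem{Hu} C. Hu, J. T. Kwok, and W. Pan, {\em Accelerated gradient methods for stochastic optimization and online learning}, in Advances in Neural Information Processing Systems, 2009.

\bibitem{IJLL} S. Ilandarideva, A. Juditsky, G. Lan, and T. Li, {\em Accelerated stochastic approximation with state-dependent noise}, arXiv:2307.01497, 2023.

\bibitem{Lan12} G. Lan, {\em An optimal method for stochastic composite optimization}, Math. Program., 133 (2012), pp. 365--397.

\bibitem{MPS} A. Mishkin, M. Pilanci, and M. Schmidt, {\em Faster convergence of stochastic accelerated gradient descent under interpolation}, arXiv:2404.02378; see the note at the beginning of the revised version.

\bibitem{NemYud} A. S. Nemirovski and D. B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes04} Yu. Nesterov, {\em Introductory Lectures on Convex Optimization}, Kluwer, 2004.

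\bibitem{Nes12} Yu. Nesterov, {\em Efficiency of coordinate descent methods on huge-scale optimization problems}, SIAM J. Optim., 22 (2012), pp. 341--362.

\bibitem{Pol87} B. T. Polyak, {\em Introduction to Optimization}, Optimization Software, 1987.

\bibitem{RobSie} H. Robbins and D. Siegmund, {\em A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, pp. 233--257.

\bibitem{RVV} L. Rosasco, S. Villa, and B. C. V\~u, {\em Convergence of stochastic proximal gradient algorithm}, arXiv:1403.5074, 2014.

\bibitem{Stich} S. U. Stich, {\em Unified optimal analysis of the (stochastic) gradient method}, arXiv:1907.04232, 2019.

\bibitem{Valls} V. Valls, S. Wang, Y. Jiang, and L. Tassiulas, {\em Accelerated convex optimization with stochastic gradients: generalizing the strong-growth condition}, arXiv:2207.11833, 2022.

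\bibitem{VBS} S. Vaswani, F. Bach, and M. Schmidt, {\em Fast and faster convergence of SGD for over-parameterized models (and an accelerated perceptron)}, in Artificial Intelligence and Statistics, 2019.

\bibitem{WooSre16} B. Woodworth and N. Srebro, {\em Tight complexity bounds for optimizing composite objectives}, in Advances in Neural Information Processing Systems, 2016.

\bibitem{WooSre21} B. Woodworth and N. Srebro, {\em An even more optimal stochastic optimization algorithm: minibatching and interpolation learning}, in Advances in Neural Information Processing Systems, 2021.

\end{thebibliography}

\end{document}
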